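# Hardness of Approximation for Euclidean Survivable Network Design on a Line with Unbounded Pairwise Vertex-Connectivity Requirements

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Euclidean survivable network design problem asks for a shortest graph on a given point set with a prescribed number of disjoint paths between each pair of points. In fixed dimension, several of its variants with small requirements have polynomial-time approximation schemes (PTASs).

We show that, unless P = NP, the vertex-connected version with arbitrary pairwise requirements has no PTAS even in dimension one. It is NP-hard to approximate within 1 + 1/3000 when the points form two runs of consecutive integers and all requirements lie in {0, k}, where k is part of the input. The same holds for requirements in {k − 2, k}. The proof rests on an exact formula for certain instances whose points occupy only two locations: the optimum is an explicit quantity minus the value of a set packing problem. In contrast, the edge-connected version on two locations is solvable in polynomial time.

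## 1 Introduction

We study how far approximation schemes for geometric *survivable network design* can be extended. The input consists of n points in ℝ^d and a requirement r_{uv} for each pair of them. The goal is a graph on these points, of minimum total length, with r_{uv} internally vertex-disjoint (or edge-disjoint) paths between u and v.

Czumaj, Lingas and Zhao [8] introduce the problem with pairwise requirements and then adopt a customary simplification: each point has a *type* r_v, and r_{uv} = min{r_u, r_v}. In every fixed dimension they obtain a PTAS for types in {0, 1, 2}. In this range they show that vertex- and edge-connectivity are essentially the same problem. They also extend the scheme to edge-connectivity in multigraphs with bounded types.

One might expect the general problem to have a PTAS in fixed dimension as well, since the known hardness proofs for metric costs encode a hard instance in the distances. We show that, unless P = NP, this is false for vertex-connectivity. Our point sets carry no information besides their size.

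### 1.1 New contributions

We prove that *the vertex-connected problem with unbounded pairwise requirements is NP-hard to approximate within 1 + 1/3000 on the real line* (Theorem 10). To our knowledge, no constant-factor hardness was known for the problem in any fixed dimension.

The hard instances are very restricted. For maximum requirement k, the point set is always

P_k = {−(k − 1), …, −1} ∪ {2k³ + 1, …, 2k³ + k − 2}.

Each point has requirement k to at most five others. All remaining requirements can be taken to be 0. They can also all be taken to be k − 2, in which case there are no Steiner points and the requirements are within two of being uniform.

Next, we reduce the size of k by padding. For requirements in {0, k}, the NP-hardness persists for k ≤ n^δ, for every fixed δ > 0. Unless NP has subexponential-time algorithms, there is a constant c such that no PTAS exists for k ≤ (log n)^c (Corollary 11).

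Finally, we examine what causes the hardness when the points occupy two locations. If the requirements of our instances are rounded up to types, or if the value k − 2 is raised to k − 1, the optimum has a closed form. The amount lost by passing to types is exactly a set packing number. With edge-disjoint paths, every instance on two locations can be solved in polynomial time.

Our lower bounds use both pairwise requirements and unbounded k. They do not decide whether the problem with unbounded *types* has a PTAS.

### 1.2 Related works

Following Arora [1] and Mitchell [11], approximation schemes were found for uniform k-connectivity with constant k and d [7], for small types [8], and for Steiner forest in the plane [4]. Hardness of approximation is known in logarithmic dimension for TSP [13], for k-connectivity [7], and for Euclidean Steiner tree [2]. Bartlmae [2] also proves APX-hardness in ℝ³ for a Steiner problem in which a given system of segments is available free of charge. In our instances on the line, every edge is paid for.

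For general costs, Kortsarz, Krauthgamer and Lee [9] show that vertex-connected survivable network design has no 2^{log^{1−δ} n}-approximation unless NP has quasi-polynomial algorithms. For metric costs, Cheriyan and Vetta [5] give an O(log k)-approximation, and APX-hardness is inherited from the Steiner tree problem [3].

The closest construction to ours is due to Lando and Nutov [10]. They simulate directed connectivity by two zero-cost cliques joined by a zero-cost matching, with requirements slightly above the clique size. We borrow the two cliques and this choice of requirements. In their reduction, the input prescribes the matching and the edges available between the cliques. In ours, every edge between the cliques is available at essentially the same price, so all structure must be forced by the requirements.

*Organization of the paper.* Section 2 fixes the terminology and proves two lemmas on disjoint paths. Section 3 establishes the exact formula for two locations, and Section 4 derives the lower bounds on the line. Section 5 treats the easier variants, and Section 6 lists some extensions.

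## 2 Definitions

For vertices u and v of a graph, κ(u, v) denotes the maximum number of internally vertex-disjoint paths between them. An edge uv counts as one path. Graphs are simple unless stated otherwise.

**Definition 1. (Survivable network design with pairwise requirements)** *Let P be a set of n points in ℝ^d, with a value r_{uv} ∈ {0, …, n − 1} for each unordered pair of distinct points. A graph with vertex set P is* feasible *if κ(u, v) ≥ r_{uv} for all pairs. The task is to find a feasible graph of minimum total Euclidean length. In the* edge-connected *version, the paths need only be edge-disjoint.*

We mean the vertex-connected version unless we say otherwise. If k is the maximum requirement, two points with r_{uv} = k are called *partners*.

*Two-site instances.* In a *two-site instance* the vertices form two nonempty sets A and B, called *sites*, placed at 0 and 1, respectively. An edge inside a site costs nothing, so we always include all such edges. An edge between the sites costs 1 and is called a *link*. A solution is thus specified by its set of links.

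The next two lemmas hold for any solution and any a ∈ A and b ∈ B.

**Lemma 2.** *Let F be a set of links of the solution such that every vertex other than a and b is incident with at most one link of F. Then κ(a, b) ≥ |F|.*

*Proof.* A link xy ∈ F with x ∈ A and y ∈ B gives the path a, x, y, b, where x is omitted if x = a and y is omitted if y = b. These paths are distinct and internally disjoint. □

**Lemma 3.** *Suppose that κ(a, b) ≥ k. Let X ⊆ B ∖ {b} and Y ⊆ A ∖ {a}.*

*(i) If every link with an end in X has its other end in Y, then at least k − |B| + 1 + |X| − |Y| links join b to A ∖ Y.*

*(ii) If every link with an end in Y has its other end in X, then at least k − |A| + 1 + |Y| − |X| links join a to B ∖ X.*

*Proof.* By symmetry it suffices to prove (i). Let Z = Y ∪ (B ∖ (X ∪ {b})). This set contains neither a nor b, and |Z| = |Y| + |B| − 1 − |X|. Among k internally disjoint paths from b to a, at least k − |Z| avoid Z.

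Once Z is deleted, the vertices of X have neighbors only in X ∪ {b}. A path from b to a that avoids Z therefore cannot enter X, and so it begins with a link from b to A ∖ Y. Different paths begin with different links. □

## 3 Two-Site Problem

We first treat two-site instances, where the optimum can be described exactly. The argument has three parts.

**Encoding:** Turn a set system into requirements on two sites of sizes k − 1 and k − 2.

**Building:** Given a packing of the sets, construct a solution that saves one link for each set in the packing.

**Decoding:** Given any feasible solution, find a packing with at least one set for each link saved.

### 3.1 Encoding a Set System

**Definition 4. (Admissible systems, packings)** *Let (S_b), b ∈ T, be a family of nonempty subsets of a finite set A, with repetitions allowed. Put t = |T| and w = |A| − t − 1. The system is* admissible *if*

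*(A1) w ≥ 0 and the sets S_b cover A, and*

*(A2) every subset of A with t + 1 elements meets S_b for at least two indices b.*

*A* packing *is a set M ⊆ T such that the sets S_b, b ∈ M, are pairwise disjoint and have at most w elements in total. We write p for the maximum size of a packing.*

Given an admissible system, we use A as the first site. The second site is B = T ∪ W, where W consists of w new vertices. We put

k = |A| + 1 = |B| + 2.

Admissibility gives t ≥ 2, and hence k ≥ 4. A requirement function *encodes* the system if

- r_{ab} = k whenever b ∈ T and a ∈ S_b, and
- every other requirement is at most k − 2.

For the rest of this section, fix an admissible system and any requirement function that encodes it.

The baseline solution has three links at each vertex of T and two at each vertex of W, for a total of 3t + 2w. To save a link, we give every element of S_b one link to a private vertex of W and one link to b. The links to b also serve as the third link of b, each for its own element of S_b.

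### 3.2 Building a Solution from a Packing

**Lemma 5.** *For every packing M there is a feasible solution with 3t + 2w − |M| links.*

*Proof.* Let U be the union of the sets S_b, b ∈ M. Since |U| ≤ w, we can assign distinct vertices a′ ∈ W to the elements a ∈ U. The set A ∖ U has at least t + 1 elements and meets no S_b with b ∈ M. Thus (A2) gives |T ∖ M| ≥ 2.

Choose h ∈ A ∖ U, and put

A° = A ∖ (U ∪ {h}),  B° = B ∖ {a′ : a ∈ U}.

Both sets have m = t + w − |U| ≥ 2 vertices, and T ⊆ B°. We take the following links:

1. the set R = {aa′ : a ∈ U};
2. the links ab with b ∈ M and a ∈ S_b;
3. a cycle C that alternates between A° and B° and visits all their vertices;
4. the links hb with b ∈ T ∖ M.

Their number is 2|U| + 2m + t − |M| = 3t + 2w − |M|.

The set R and a perfect matching of C together form a matching of |R| + m = k − 2 links. If fewer than k − 2 vertices are deleted, one of these links survives and joins what remains of the two cliques. Hence the graph is (k − 2)-connected, and by Menger's theorem it meets every requirement of value at most k − 2.

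It remains to consider partners. For b ∈ B° and any other vertex x of C, walk from b to x along each of the two arcs of C. Let F(b, x) consist of the first, third, fifth, … edges of each walk. In F(b, x), the vertex b has degree two, and every vertex of C other than b and x has degree one. Furthermore:

- if x ∈ A°, both arcs have odd length, so x has degree two and |F(b, x)| = m + 1;
- if x ∈ B°, both arcs have even length, so x has degree zero and |F(b, x)| = m.

Let b ∈ T and a ∈ S_b. If b ∈ M then a ∈ U, so the following cases are exhaustive.

| Case | Auxiliary vertex c | Set F |
|---|---|---|
| b ∉ M, a ∈ A° | none | R ∪ F(b, a) ∪ {hb} |
| b ∉ M, a ∈ U | the c ∈ M with a ∈ S_c | R ∪ F(b, c) ∪ {hb, ac} |
| b ∉ M, a = h | any c ∈ T ∖ M with c ≠ b | R ∪ F(b, c) ∪ {hb, hc} |
| b ∈ M, a ∈ U | any c ∈ T ∖ M | R ∪ F(b, c) ∪ {ab, hc} |

In each case F consists of |R| + m + 2 = k links of the solution, and only a and b are incident with more than one of them. Lemma 2 gives κ(a, b) ≥ k. □

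### 3.3 Decoding a Packing from a Solution

The converse must deal with arbitrary solutions, which need not resemble those of Lemma 5.

**Lemma 6.** *From any feasible set E of links, one can compute in polynomial time a packing M with |M| ≥ 3t + 2w − |E|.*

*Proof.* Every link has exactly one end in B = T ∪ W. We count the links at W and at T separately.

*Links at W.* Consider the bipartite graph on A ∪ W whose edges are the links incident with W. For each of its connected components K, put

σ(K) = |K ∩ W| − |K ∩ A|.

Call K *cheap* if σ(K) ≥ 0, and *balanced* if σ(K) = 0. Let 𝒦 be the set of balanced components, and let D be the sum of σ(K) over all cheap components. Since each cheap component has at least as many vertices in W as in A,

the cheap components contain at most w vertices of A in total.  (1)

A component K has at least |K| − 1 = 2|K ∩ W| − (σ(K) + 1) edges. The term σ(K) + 1 is at most 0 if K is not cheap, equals 1 if K is balanced, and is at most 2σ(K) otherwise. Summing over the components, and writing deg for the number of links at a vertex, we get

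Σ_{x∈W} deg(x) ≥ 2w − |𝒦| − 2D.  (2)

*Every balanced component has a link to T.* Suppose that K ∈ 𝒦 has none. Choose a ∈ K ∩ A. By (A1), a has a partner b ∈ T. Lemma 3(ii) applies with Y = (K ∩ A) ∖ {a} and X = K ∩ W. Since k − |A| + 1 = 2 and |Y| − |X| = −1, it yields a link from a to B ∖ X. This link cannot end in W, because K is a component. So it ends in T, a contradiction.

*Links at T.* For b ∈ T, let 𝒦_b be the set of balanced components joined to b by a link, and let q_b = |𝒦_b|.

Take any a ∈ S_b. Form the union of all cheap components that do not contain a, and let X and Y be its parts in W and in A. By Lemma 3(i), at least 3 + |X| − |Y| links join b to A ∖ Y. In addition, each member of 𝒦_b that does not contain a accounts for a link from b to Y. Therefore

deg(b) ≥ 3 + Σ_{K cheap, a∉K} σ(K) + |{K ∈ 𝒦_b : a ∉ K}|.  (3)

Call b *special* if every element of S_b lies in a member of 𝒦_b, and let T′ be the set of special vertices. We use (3) in three ways.

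- If b is special, any choice of a gives deg(b) ≥ 3 + q_b − 1.
- If b is not special, choosing a outside all members of 𝒦_b gives deg(b) ≥ 3 + q_b.
- If S_b has an element outside all cheap components, then b is not special, and choosing that element gives deg(b) ≥ 3 + q_b + D.

By (1), at least t + 1 elements of A lie outside all cheap components. By (A2), the third bound thus applies to at least two vertices b. Hence

Σ_{b∈T} deg(b) ≥ 3t + Σ_{b∈T} q_b − |T′| + 2D.

Adding (2) eliminates D:

|E| ≥ 3t + 2w − ( |𝒦| + |T′| − Σ_{b∈T} q_b ).  (4)

*The packing.* Let Γ be the bipartite graph on 𝒦 ∪ T′ in which b ∈ T′ is adjacent to the members of 𝒦_b. It has Σ_{b∈T′} q_b edges, and so it has at least |𝒦| + |T′| − Σ_{b∈T′} q_b connected components.

A component of Γ without a special vertex consists of a single K ∈ 𝒦. This K has a link to T, necessarily to a vertex that is not special. There are therefore at most Σ_{b∈T∖T′} q_b such components. Form M by choosing one special vertex from each of the other components of Γ. By (4),

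|M| ≥ |𝒦| + |T′| − Σ_{b∈T} q_b ≥ 3t + 2w − |E|.

For distinct b, c ∈ M, the families 𝒦_b and 𝒦_c are disjoint. They cover S_b and S_c, respectively, so S_b ∩ S_c = ∅. By (1), the sets S_b with b ∈ M have at most w elements in total. Thus M is a packing. It is found by two computations of connected components. □

### 3.4 The Optimum for Two Sites

Lemmas 5 and 6 give matching bounds, and we arrive at the following formula.

**Theorem 7.** *For every admissible system and every requirement function that encodes it, the optimum of the two-site instance is exactly 3t + 2w − p.* □

## 4 Problem on the Line

### 4.1 Separating the Points

We now replace each site by a run of distinct integers. Put Λ = 2k³. Place the vertices of A at −(k − 1), …, −1 and those of B at Λ + 1, …, Λ + k − 2, in any order. This gives the point set P_k. We still call the edges between A and B links.

**Lemma 8.** *Let the requirements on P_k encode an admissible system, and let ℓ = 3t + 2w − p. Then the optimum cost is less than Λ(ℓ + 1). Moreover, from any feasible graph of cost z one can compute in polynomial time a packing of size at least 3t + 2w − z/Λ.*

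*Proof.* Apply Lemma 5 to a maximum packing. The complete graph on j consecutive integers has length (j³ − j)/6, so the two cliques together cost less than k³/3. There are ℓ < 3k links, each of length at most Λ + 2k. The total cost is less than Λℓ + 6k² + k³/3, which is less than Λ(ℓ + 1) because k ≥ 4.

Conversely, every link is longer than Λ, so a graph of cost z has at most z/Λ links. Completing A and B to cliques preserves feasibility and adds no links. Now apply Lemma 6. □

### 4.2 Hardness of Approximation on the Line

In *maximum three-dimensional matching* one is given a family of triples, each with one element from each of three disjoint sets, and seeks a largest subfamily of pairwise disjoint triples. We use the following result.

**Theorem 9. (Chlebík and Chlebíková [6])** *For every constant ρ < 95/94, it is NP-hard to approximate maximum three-dimensional matching within ρ, even if every element occurs in exactly two triples.*

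Combining it with Lemma 8 gives our main theorem.

**Theorem 10.** *It is NP-hard to approximate vertex-connected survivable network design with pairwise requirements within 1 + 1/3000 on the point sets P_k ⊂ ℝ, where k is part of the input. This holds for requirements in {0, k}, and also for requirements in {k − 2, k}. In both cases it holds even if every point has at most five partners.*

*Proof.* Let ε = 1/3000, and suppose that there is a polynomial-time (1 + ε)-approximation algorithm for one of the two classes of instances.

Take an instance from Theorem 9 with N triples and optimum ν. It has 3N/2 elements, so ν ≤ N/2. Each triple meets at most three others, so ν ≥ N/4. We may assume N ≥ 96000, since smaller instances can be solved by exhaustive search.

Add two new private elements to every triple. The resulting system of five-element sets has

t = N,  |A| = 7N/2,  w = 5N/2 − 1,  3t + 2w = 8N − 2.

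It is admissible, because the sets cover A and no single set contains t + 1 elements.

Every packing corresponds to a matching of triples. Conversely, every matching with at most N/2 − 1 triples gives a packing, since its enlarged sets have at most 5N/2 − 5 ≤ w elements. Hence p ≥ ν − 1.

Encode the system on P_k with k = 7N/2 + 1, giving all non-partner pairs requirement 0 or all of them requirement k − 2, as appropriate. A point of A has at most two partners, a point of T has five, and a point of W has none.

By Lemma 8, the optimum cost is less than Λ(8N − 2 − p + 1) ≤ Λ(8N − ν). Run the approximation algorithm and decode its output by Lemma 8. This yields a matching of size at least

8N − 2 − (1 + ε)(8N − ν) = ν − 2 − ε(8N − ν) ≥ (1 − 31ε)ν − 2,

where we used N ≤ 4ν. Since 1/96 − 31ε = 1/12000 and ν ≥ 24000, the right-hand side is at least 95ν/96. We have approximated the matching problem within 96/95 < 95/94, which is NP-hard by Theorem 9. □

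### 4.3 Smaller Requirements

In Theorem 10 the value k is about n/2. Standard padding reduces it. We write SUBEXP for the intersection of the classes DTIME(2^{s^γ}) over all γ > 0, where s is the input length.

**Corollary 11.** *Consider the vertex-connected problem for n points on a line with pairwise requirements in {0, k}.*

*(i) For every fixed δ > 0, it is NP-hard to approximate within 1 + 1/3000 when k ≤ n^δ.*

*(ii) Unless NP ⊆ SUBEXP, there is a constant c such that no polynomial-time algorithm achieves this ratio when k ≤ (log₂ n)^c.*

*Proof.* Take an instance from Theorem 10 with requirements in {0, k}. Add points with no requirements at 10kΛ + 1, 10kΛ + 2, …, until there are n points. The optimum is less than 3kΛ, while an edge between an old and a new point is longer than 6kΛ. No 2-approximate solution uses such an edge. Thus the optimum is unchanged, and an approximate solution restricts to one for the original instance.

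For (i), take n = k^j for a fixed integer j ≥ max{2, 1/δ}.

For (ii), suppose that an algorithm exists for every c. By Theorem 10, any language in NP can be decided in polynomial time using approximate solutions to instances with k ≤ s^α, for some constant α. Pad these instances to n = max{2k, 2^{⌈k^{1/c}⌉}} points. The language is then decided in time 2^{O(s^{α/c})}. Since c is arbitrary, it belongs to SUBEXP. □

## 5 Easier Variants of the Two-Site Problem

### 5.1 Types and Requirements in {k − 1, k}

We first show that the packing term in Theorem 7 disappears if the requirements are rounded up in either of two ways.

**Lemma 12.** *Let |A| = k − 1 and |B| = k − 2. Let T ⊆ B, with t = |T| ≥ 2 and w = |B| − t. The two-site optimum equals 3t + 2w in each of the following cases:*

*(a) the vertices of A ∪ T have type k, and all others have type 0;*

*(b) all requirements lie in {k − 1, k}, and T is the set of vertices of B that occur in a requirement of value k.*

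*Proof.* The system with S_b = A for every b ∈ T is admissible and has p = 0. The requirements in (a) are at least those of its {0, k}-encoding, so Theorem 7 gives the lower bound in that case. In case (b), a vertex of B has only k − 3 neighbors in its own site. It needs three links if it lies in T and two otherwise, which again gives 3t + 2w.

For the upper bound, apply the construction of Lemma 5 to this system with M = ∅. It has 3t + 2w links, and κ(a, b) ≥ k for all a ∈ A and b ∈ T. For a ∈ A and b ∈ B ∖ T, Lemma 2 gives κ(a, b) ≥ k − 1: use F(b, a) if a ≠ h, and F(b, c) ∪ {hc} with any c ∈ T if a = h.

Now let u and v lie in the same site Q and have at least j links each. There are |Q| − 1 internally disjoint paths between them inside Q. Choose j neighbors of each in the other site. A common chosen neighbor gives a path with two edges, and the remaining chosen neighbors can be paired to give paths with three edges. Hence κ(u, v) ≥ |Q| − 1 + j.

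In our solution every vertex has at least two links, and each vertex of T has three. So κ ≥ k within A and within T, and κ ≥ k − 1 within B. The solution is feasible in both cases. □

A pairwise instance can be made to fit the model of [8] by giving each vertex v the type max_u r_{uv}. Call the resulting increase of the optimum the *price of types*.

**Corollary 13.** *For the two-site {0, k}-encoding of an admissible system, the price of types is exactly p. For every fixed 0 < δ < 1/2, it is NP-hard to approximate this price within k^{1/2−δ}.*

*Proof.* The first claim follows from Theorem 7 and Lemma 12(a).

For the second, let H be a graph with N ≥ 4 vertices, none of them isolated. Let A consist of the edges of H and N + 3 new elements. For each vertex of H take the set of edges incident with it, and add two copies of the set A. This system is admissible, with t = N + 2 and w = |E(H)|.

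The copies of A are too large to occur in a packing, so p is the independence number of H. Also k = |E(H)| + N + 4 ≤ N². The claim follows because the independence number is NP-hard to approximate within N^{1−2δ} [14]. □

### 5.2 Edge-Connectivity

For types at most two, the vertex- and edge-connected versions are essentially equivalent [8]. For large pairwise requirements they differ in complexity already on two sites, unless P = NP. The cut argument below is the standard one for graphs of diameter two (cf. [12]).

**Theorem 14.** *The edge-connected two-site problem with arbitrary pairwise requirements can be solved exactly in polynomial time.*

*Proof.* We claim that a solution is feasible if and only if

(a) every vertex v has total degree at least max_u r_{uv}, and

(b) the number of links is at least max{r_{ab} : a ∈ A, b ∈ B}.

Both conditions are necessary. For sufficiency, consider a cut separating u from v. If it is the cut between A and B, it has at least r_{uv} edges by (b).

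Otherwise the cut splits a site, and one of its sides has the property that each of its vertices has a neighbor on the other side. Indeed, if both sites are split, either side will do. If only one is split, take the side contained in that site. Say that u lies on this side. The cut contains all edges from u to the other side, and a further edge for each neighbor of u on its own side. By (a), it has at least r_{uv} edges. Menger's theorem proves the claim.

A smallest set of links satisfying (a) is a smallest subgraph of a complete bipartite graph with given lower bounds on the degrees. It can be found by a flow computation. We then add arbitrary links until (b) holds, which is possible because |A||B| ≥ n − 1. The result is optimal. □

## 6 Extensions

1. Theorems 7 and 10 and Corollary 11 remain true if parallel edges are allowed and parallel copies of uv count as different paths between u and v. Lemmas 3 and 6 hold unchanged when links are counted with multiplicity, and Lemma 5 produces a simple graph.

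2. Every nontrivial normed space contains an isometric copy of the line. Hence Theorem 10 holds in ℓ_q^d for all q ≥ 1 and d ≥ 1. It also holds for the ultrametric with distance 1 inside A and inside B and distance Λ between them, since the bounds in Lemma 8 remain valid.

3. Using Lemmas 5 and 6 in place of Lemma 8, the proof of Theorem 10 applies directly to two-site instances. It is therefore NP-hard to approximate within 1 + 1/3000 the number of edges that must be added to two disjoint cliques to meet given pairwise vertex-connectivity requirements.
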